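# One Validation Sample for Arbitrary Adaptively Chosen Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased inference with AI predictions requires the predictor and the estimand to be chosen independently of the validation labels. In practice, one validation sample serves many analyses, each chosen in light of earlier results. This paper shows that such reuse can cost only logarithmic factors, for arbitrary statistical procedures. Suppose that labels take finitely many values, that the distribution of documents is known (as for a fixed corpus), and that a curator keeps an i.i.d. validation sample sealed. Consider $k$ adaptively chosen procedures, each written for a validation sample of size $s$ and each reporting on a finite grid. With $\tilde O(s/\alpha^2)$ labels, the curator can, with high probability, reproduce the fresh-sample distribution of every procedure to Kolmogorov distance $\alpha$. The hidden factor is polylogarithmic in $s$, $k$, $1/\alpha$, the inverse failure probability, and the numbers of labels and grid points. It does not depend on the size of the corpus. No linearity, smoothness, or stability is required of the procedures, and the bound is optimal up to logarithms. Earlier bounds for arbitrary estimators grow as $s\sqrt k$ or $s^{3/2}$. The result concerns the number of labels: the curator we construct is not computationally efficient.

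## 1 Introduction

Much empirical work now rests on variables that a neural network extracts from text or images. Carlson and Dell (2025) treat these variables as missing data. In their MARS framework, a small random sample of documents is annotated, and the annotations correct the errors of the network. One motivation is that researchers can choose among networks to obtain a preferred result. Baumann et al. (2025) show how much latitude even the wording of a prompt provides.

Debiasing removes the systematic part of this latitude. As a later revision of Carlson and Dell (2025) points out, it does not stop a researcher from selecting on sampling error. The guarantees apply to an analysis chosen without regard to the validation data, yet validation data are costly and are therefore reused. The audit samples of Baker et al. (2016) and Caldara and Iacoviello (2022), for example, support both the original studies and their MARS reanalyses. Once a result has been seen, the next choice of prompt, control variable, or estimand depends on the labels.

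The analyses at stake are rarely simple averages. A typical pipeline fine-tunes a network on some of the labels and debiases it with the rest. It then aggregates the output into an index, takes logarithms, and runs a regression corrected for measurement error. A general answer must treat the entire pipeline as a black box. We therefore ask:

> Suppose that each of $k$ adaptively chosen procedures would perform well with $s$ fresh labels. How many labels are needed for all of them to perform as they would with fresh labels?

Separate samples require $sk$ labels. The best bounds we know for arbitrary procedures are those of Feldman and Steinke (2017). Up to logarithms, they are $s\sqrt k$ in general, and $s^{3/2}\sqrt{\log|\mathcal Z|}$ when observations lie in a finite set $\mathcal Z$.

We show that $s$ labels suffice, up to logarithms, in the setting characteristic of unstructured data: the documents are known and only their labels are missing. The labels must take finitely many values, and the validation sample must be held by a curator. The paper makes three contributions.

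First, we determine the label complexity up to logarithmic factors (Theorems 1 and 2). For each analysis, the curator publishes a distribution over synthetic validation samples. Running the procedure on a synthetic sample gives nearly the same output distribution as running it on a fresh one. Coverage, power, and the gains from accurate imputation carry over.

Second, we obtain inference that survives specification search. Reporting the median of the synthetic distribution gives error bounds and confidence intervals that hold for all $k$ analyses at once. They therefore hold for whichever analysis is eventually published.

Third, we give a method that uses the independence of observations *within* a validation sample. The reduction of Feldman and Steinke treats $s$ observations as one large observation, which is the source of the extra factor $\sqrt s$. We prove an inequality showing that resampling from a sample remains informative after many facts about that sample have been disclosed. A hierarchy of samples that correct one another turns this inequality into a procedure.

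Two limitations should be stated at the outset. The curator integrates over all possible samples of size $s$, which takes exponential time in general. The constants and logarithmic factors are also too large for audits of current size. The theorem settles how many labels reuse requires, and is not yet a practical method.

Section 2 reviews earlier work. Section 3 gives the model, the main theorems, and the algorithm. Section 4 derives the consequences for estimation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Literature

**Inference with predictions.** Prediction-powered inference (Angelopoulos et al., 2023), design-based supervised learning (Egami et al., 2023), and MARS correct predictions using a random validation sample. Our results take any such estimator as an input. They do not use its form, so they also cover estimators that have no influence function.

**Adaptive statistical queries.** Dwork et al. (2015a) and Bassily et al. (2016) use differential privacy to estimate adaptively chosen means. Hardt and Ullman (2014) and Steinke and Ullman (2015) show that, for unrestricted distributions on a large enough domain, the sample size must grow polynomially in $k$, the sharp order being $\sqrt k$. Some restriction on the distribution is therefore necessary. Gribelyuk et al. (2026) study the optimal dependence on accuracy for such queries. A known feature distribution helps with adaptive means, as in the multiaccuracy algorithms of Hébert-Johnson et al. (2018) and the work of Huh (2026) on distributions that are dense in a known reference. Adaptive means are the case $s=1$ of our model. Our contribution is the dependence on $s$.

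**Arbitrary estimators.** The closest work is Feldman and Steinke (2017), who introduced the goal of matching the fresh-sample accuracy of arbitrary estimators. Blanc (2023) gives a subsampling method with overhead of order $\sqrt k$. The $\sqrt k$ methods are computationally efficient and need no reference distribution. The $s^{3/2}$ bound applies private multiplicative weights to blocks of $s$ observations.

Better methods for generic statistical queries cannot remove the extra $\sqrt s$. With sufficiently many queries, arbitrary distributions on a domain $\mathcal X$ require on the order of $\sqrt{\log|\mathcal X|}$ observations (Steinke and Ullman, 2015; Lyu and Talwar, 2024). For blocks, $\log|\mathcal X|$ is proportional to $s$. We avoid this bound because the law of a block is a product measure.

**Techniques.** Updating an exponential weighting only after a detected error is due to Hardt and Rothblum (2010). Bounding overfitting by the length of a transcript appears in Dwork et al. (2015b) and Blum and Hardt (2015). Lemma 1 is a reverse hypercontractive inequality in the sense of Borell (1982) and Mossel et al. (2013), and its tensorization follows the standard argument. Liu et al. (2020) use such inequalities for changes of measure in information theory. Visiting higher levels with geometrically decreasing probability is borrowed from randomized multilevel simulation (Rhee and Glynn, 2015).

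## 3 Reusing a Validation Sample

### 3.1 Modeling Adaptive Analyses

An observation is a pair $Z=(U,M^*)$ in a finite set $\mathcal Z=\mathcal U\times\mathcal M$. The document $U$ includes every variable that is available without annotation, and $M^*$ is its ground truth label. The unknown law of $Z$ is $P$, and $P^s$ is the law of $s$ independent observations. We write $\nu\phi$ for the expectation of a function $\phi$ under a distribution $\nu$. Logarithms are natural unless a base is shown.

A *test function* is any map $\phi:\mathcal Z^s\to[0,1]$. For example, $\phi(z_1,\dots,z_s)$ may be the probability that a randomized pipeline, given this validation sample, returns an estimate below a certain threshold. The pipeline may also use the unlabeled corpus and any pretrained model. The number $P^s\phi$ describes how it behaves with fresh labels.

A curator interacts with an analyst for $k$ rounds. The analyst may stand for an entire research community. In round $t$:

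1. The analyst submits an ordered family $\mathcal F_t$ of at most $K$ test functions.
2. The curator publishes a probability distribution $H^{(t)}$ on $\mathcal Z^s$.

A draw from $H^{(t)}$ is a *synthetic validation sample*.

**Definition 1.** The curator is *$(\alpha,\beta)$-accurate* if, for every $P$ and every analyst satisfying the assumptions below,

$$
\Pr\Big(\max_{t\le k}\ \max_{\phi\in\mathcal F_t}\big|H^{(t)}\phi-P^s\phi\big|\le\alpha\Big)\ \ge\ 1-\beta .
$$

### 3.2 Assumptions

**Assumption 1** (Known reference distribution). *The curator knows a distribution $Q$ on $\mathcal Z$ and a number $J\ge1$ such that $P(z)\le JQ(z)$ for all $z$.*

In the leading case, documents are drawn from a fixed corpus with known probabilities, which may be unequal. Let $Q$ draw a document in the same way and attach a uniformly random label. Assumption 1 then holds with $J=|\mathcal M|$, whatever the size of the corpus and whatever the relation between documents and labels. For a binary label, $J=2$. Estimands are then features of the fully labeled corpus.

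If the distribution of documents is unknown, Assumption 1 still holds with uniform $Q$ and $J=|\mathcal Z|$.

**Assumption 2** (Sealed validation sample). *The curator holds $m$ independent draws from $P$. The family $\mathcal F_t$ is a function of $H^{(1)},\dots,H^{(t-1)}$ and of randomness that is independent of these draws and of the curator's random numbers.*

The analyst may read the whole corpus, draw synthetic samples, use unlimited computation, and even know $P$. The analyst does not directly observe the validation sample, including which documents belong to it.

### 3.3 Label Complexity

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s,k,K\ge1$ be integers, let $\alpha,\beta\in(0,1/2)$, and put*

$$
\Gamma:=\log\frac{4s\log(3J)}{\alpha\beta}.
$$

*Under Assumptions 1 and 2, the curator of Section 3.5 is $(\alpha,\beta)$-accurate provided that*

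$$
m\ \ge\ C\,\frac{s}{\alpha^2}\;\Gamma^4\,\big(\Gamma+\log J\big)\,\big(\Gamma+\log(kK)\big).
$$

The number of analyses enters only through $\log k$. The next result shows that the factor $s\log(kK)/\alpha^2$ is needed even without adaptivity.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $s,k,K\ge1$, $\alpha\le1/130$, and $\beta\le1/4$, there is a corpus with binary labels and a known uniform document distribution on which every $(\alpha,\beta)$-accurate curator needs*

$$
m\ \ge\ c\,\frac{s\log(2kK)}{\alpha^2}.
$$

*This holds even for an analyst who fixes all families in advance.*

For binary labels and a known document distribution, the two bounds differ by a factor $O(\Gamma^6)$, which does not depend on $k$. When the document distribution is unknown, Theorem 1 gives $\tilde O(s\log|\mathcal Z|)$ labels at constant accuracy. This improves on $s^{3/2}\sqrt{\log|\mathcal Z|}$ once $s$ exceeds $\log|\mathcal Z|$ by a polylogarithmic factor.

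### 3.4 Resampling from a Sample That Has Been Used

A *fold* $S$ is an $s\times B$ array of independent draws from $P$, with $B$ even. Let $\hat P_i$ be the empirical distribution of row $i$. For $\lambda\in(0,1/2]$, define

$$
R_S:=\bigotimes_{i=1}^s\frac{\hat P_i+\lambda Q}{1+\lambda},
\qquad
p:=\frac{B}{48\log(J/\lambda)} .
\tag{1}
$$

A draw from $R_S$ takes one entry from each row, and occasionally substitutes a draw from $Q$. For a function $g:\mathcal Z^s\to\mathbb R$, put

$$
\Phi_S(g):=P^sg-\log R_S\,e^{g}.
$$

This measures the evidence that $g$ provides for distinguishing a fresh sample from a resampled one. Its supremum over $g$ is the Kullback–Leibler divergence of $P^s$ from $R_S$, which can be of order $s$ or larger. A function chosen without knowledge of $S$, however, provides almost no evidence.

**Lemma 1.** *Under Assumption 1, every fixed $g:\mathcal Z^s\to\mathbb R$ satisfies*

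$$
E\exp\big\{p\,\big(\Phi_S(g)-2s\lambda\big)\big\}\le1 .
$$

The exponent $p$ does not deteriorate with $s$, apart from the choice of $\lambda$, and $g$ is unrestricted. It follows that disclosures about $S$ create evidence only at the rate $1/p$ per unit of information.

**Lemma 2.** *Let Assumption 1 hold, and let $\omega$ be independent of $S$. Let $\tau=\tau(S,\omega)$ be a sequence of length $N$ from an alphabet of size at most $A$, and let $g$ be a function on $\mathcal Z^s$ that is determined by $(\tau,\omega)$. If $N$ and $g$ are bounded, then*

$$
E\,\Phi_S(g)\ \le\ \frac{\log(A/\lambda)\,E N+2\lambda}{p}+2s\lambda .
$$

### 3.5 The Algorithm

Let $L$ be the smallest positive integer such that

$$
2^L\ \ge\ \frac{16\,s\,(\log J+2)\,(L+1)^2}{\alpha^2\beta}.
\tag{2}
$$

Set

$$
\gamma:=\frac{\alpha}{L+1},\qquad
\rho:=\frac{\gamma^2}{8(L+1)},\qquad
\lambda:=2^{-L-2},
$$

$$
A:=4K(k+2^L)\Big(\frac2\rho+1\Big),\qquad
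\Lambda:=\log\frac A\lambda .
$$

Let $B$ be the smallest even integer for which $p$ in (1) satisfies

$$
p\ \ge\ 24L\Lambda/\gamma^2 .
\tag{3}
$$

The curator forms $L$ disjoint folds $S_1,\dots,S_L$, using $LBs$ labels. Put $R_0:=Q^s$ and $R_j:=R_{S_j}$ for $1\le j\le L$. Each level $j$ has a function $g_j$ on $\mathcal Z^s$, initially zero, and a distribution

$$
H_j(z):=\frac{R_j(z)\,e^{g_j(z)}}{R_j\,e^{g_j}} .
$$

On receiving $\mathcal F_t$, the curator repeats the following *pass*.

1. **Compare adjacent levels.** For $0\le j\le L-1$ and $\phi\in\mathcal F_t$, compute $d_j(\phi):=H_{j+1}\phi-H_j\phi$. Call the pair $(j,\phi)$ *violated* if $|d_j(\phi)|>\gamma$.

2. **Publish if they agree.** If no pair is violated, publish $H^{(t)}:=H_0$ and end the round.

3. **Otherwise, correct.** Take the first violated pair $(\ell,\phi)$ in lexicographic order, and call $\ell$ the *trigger level*. Select each level $j\in\{\ell,\dots,L-1\}$ independently with probability $2^{\ell-j}$. At every selected level, replace $g_j$ by $g_j+\delta_j\phi$. Here $\delta_j$ is the value $d_j(\phi)$ from Step 1, rounded toward zero to a multiple of $\rho$.

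The functions $g_j$ persist across rounds. If $2^L$ corrections have occurred in total, the curator stops correcting and publishes the current $H_0$ in all remaining rounds. The proof shows that this is unlikely.

Level 0 starts out knowing nothing about the labels and needs on the order of $s\log J/\gamma^2$ corrections. These disclose information about the first fold. By Lemma 2, the resulting damage can be repaired with fewer corrections than caused it. The repairs disclose information about the second fold, and so on. The number of corrections falls geometrically with the level, so the last fold is effectively unused.

The difficulty is that level $j$ is corrected toward level $j+1$, which is itself imperfect. An individual correction can move it away from the truth. The random selection in Step 3 resolves this problem. If level $j$ is given weight $2^j$, then all levels at or above the trigger receive the same expected weight. Their errors telescope, and the expected weighted progress is positive.

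## 4 Applications

Throughout this section, Assumptions 1 and 2 and the sample size condition of Theorem 1 are in force.

### 4.1 Sampling Distributions

In round $t$, let the analyst choose a possibly randomized procedure $T_t$ that maps $\mathcal Z^s$ into a set $\mathcal G_t\subset\mathbb R$ of at most $K$ points. The analyst submits the test functions

$$
z\mapsto\Pr\big(T_t(z)\le x\big),\qquad x\in\mathcal G_t .
$$

Reporting an estimate to $b$ bits corresponds to $K=2^b$, so precision enters the label requirement only through $b$.

**Corollary 1.** *With probability at least $1-\beta$, for every $t\le k$,*

$$
\sup_{x\in\mathbb R}\Big|\Pr_{z\sim H^{(t)}}\big(T_t(z)\le x\big)-\Pr_{z\sim P^s}\big(T_t(z)\le x\big)\Big|\le\alpha .
$$

An analyst can thus run unmodified code on a synthetic validation sample. On the event in Corollary 1, a test that reports a $p$-value has its fresh-sample size and power to within $\alpha$. An estimator that is approximately normal with the efficient variance for $s$ labels retains that property, with $\alpha$ added to the error of the normal approximation. Efficiency here is relative to $s$ labels, not to the larger number $m$ held by the curator.

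### 4.2 Inference after Specification Search

Synthetic samples, like fresh ones, yield an occasional false rejection that an analyst could select. Medians remove this possibility. Let $\operatorname{med}_t(T_t)$ be the smallest $x\in\mathcal G_t$ such that $\Pr_{z\sim H^{(t)}}(T_t(z)\le x)\ge1/2$.

**Corollary 2.** *Let $\alpha<1/6$. With probability at least $1-\beta$, the following statements hold for all $t\le k$ simultaneously.*

*(a) The value $\operatorname{med}_t(T_t)$ lies in every interval, bounded or not, that contains $T_t$ with probability at least $2/3$ under a fresh sample.*

*(b) Suppose that the analyst instead submits the test functions for both endpoints of an interval $[T_t^-,T_t^+]$, each on a grid of at most $K/2$ points. If this interval covers an estimand $\theta_t(P)$ with probability at least $2/3$ under a fresh sample, then*

$$
\theta_t(P)\in\big[\operatorname{med}_t(T_t^-),\ \operatorname{med}_t(T_t^+)\big].
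$$

*If also the fresh-sample interval lies within distance $r_t$ of $\theta_t(P)$ with probability at least $2/3$, then the reported interval lies within distance $r_t$ of $\theta_t(P)$.*

The estimand may be chosen adaptively along with the procedure. Since the conclusions are simultaneous, they hold under any rule for deciding which results to publish.

### 4.3 Examples

**Debiased means.** Suppose that the document distribution is known and $\mathcal M\subset[0,1]$. In round $t$, the analyst chooses weights $c_t:\mathcal U\to[-1,1]$ and a predictor $f_t:\mathcal U\to[0,1]$. The target is $\theta_t=E[c_t(U)M^*]$. Let $T_t$ be the usual debiased estimator

$$
E[c_t(U)f_t(U)]+\frac1s\sum_{i=1}^sc_t(U_i)\big(M_i^*-f_t(U_i)\big),
$$

rounded to a multiple of $1/s$, so that $K=4s+1$ suffices. For $\alpha<1/6$, Chebyshev's inequality and Corollary 2 give, with probability at least $1-\beta$ and for all $t$,

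$$
\big|\operatorname{med}_t(T_t)-\theta_t\big|\le\sigma_t\sqrt{3/s}+1/s,
\qquad
\sigma_t^2:=\operatorname{Var}\big(c_t(U)(M^*-f_t(U))\big).
$$

Each analysis benefits from the accuracy of its own predictor, even if that predictor was tuned against all earlier releases.

**Entire pipelines.** The procedure $T_t$ may itself train a network on the labels, select a prompt, and cross-fit. It may form logged aggregate indices and use them in a corrected regression. It may also estimate an irregular target, such as a regression discontinuity parameter. No step needs to be linearized. Any bound on the error of the complete pipeline that holds with probability $2/3$ for $s$ fresh labels holds for its reported median. The theorem preserves the guarantees that a procedure has, and supplies none that it lacks.

## 5 Conclusion

Suppose that the documents are known, labels take finitely many values, and the validation sample is sealed. Then the labels needed for one analysis suffice, up to logarithmic factors, for a long adaptive sequence of arbitrary analyses. Searching over predictors, estimands, and estimators need not carry a polynomial cost in annotation.

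Three questions remain open. The first is whether a computationally efficient curator can achieve a comparable bound. The second is the exact logarithmic overhead. The third is whether, when the document distribution is unknown, additional unlabeled documents can replace the factor $\log|\mathcal Z|$ for arbitrary procedures.

## References

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382, 669–674.

Baker, S. R., N. Bloom, and S. J. Davis (2016): "Measuring economic policy uncertainty," *Quarterly Journal of Economics*, 131, 1593–1636.

Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman (2016): "Algorithmic stability for adaptive data analysis," *STOC*.

Baumann, J., et al. (2025): "Large language model hacking: Quantifying the hidden risks of using LLMs for text annotation," preprint.

Blanc, G. (2023): "Subsampling suffices for adaptive data analysis," *STOC*.

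Blum, A. and M. Hardt (2015): "The Ladder: A reliable leaderboard for machine learning competitions," *ICML*.

Borell, C. (1982): "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, 180, 225–234.

Caldara, D. and M. Iacoviello (2022): "Measuring geopolitical risk," *American Economic Review*, 112, 1194–1225.

Carlson, J. and M. Dell (2025): "A unifying framework for robust and efficient inference with unstructured data," version of March 20, 2025, and later revisions, arXiv:2505.00282.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015a): "Preserving statistical validity in adaptive data analysis," *STOC*.

——— (2015b): "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*.

Egami, N., M. Hinck, B. Stewart, and H. Wei (2023): "Using imperfect surrogates for downstream inference," *NeurIPS*.

Feldman, V. and T. Steinke (2017): "Generalization for adaptively-chosen estimators via stable median," *COLT*, arXiv:1706.05069.

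Gribelyuk, E., H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou (2026): "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699.

Hardt, M. and G. N. Rothblum (2010): "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*.

Hardt, M. and J. Ullman (2014): "Preventing false discovery in interactive data analysis is hard," *FOCS*.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold, and G. N. Rothblum (2018): "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*.

Huh, J. S. (2026): "Efficient adaptive data analysis over dense data distributions," arXiv:2602.07732.

Liu, J., R. van Handel, and S. Verdú (2020): "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, 2, 103–163.

Lyu, X. and K. Talwar (2024): "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396.

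Mossel, E., K. Oleszkiewicz, and A. Sen (2013): "On reverse hypercontractivity," *Geometric and Functional Analysis*, 23, 1062–1097.

Rhee, C.-H. and P. W. Glynn (2015): "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 63, 1026–1043.

Steinke, T. and J. Ullman (2015): "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, arXiv:1410.1228.

## 6 Appendix

### 6.1 Proofs

#### 6.1.1 Lemma 1

*Proof.* With $f=e^g$, the claim is

$$
E\big[(R_Sf)^{-p}\big]\le\exp\{-p\,(P^s\log f-2s\lambda)\}
\quad\text{for all } f:\mathcal Z^s\to(0,\infty).
\tag{4}
$$

Put $\mu:=\lambda/J\le1/2$ and $h:=3\log(1/\mu)\ge2$, so that $p=B/(16h)$. We prove an inequality for bounded variables, deduce the case $s=1$, and then use induction.

*Step 1: bounded variables.* Let $y_1,\dots,y_B$ be i.i.d. with mean zero and variance $\sigma^2$, taking values in an interval of length $h$. We show that

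$$
E\Big[\Big(\frac1B\sum_{b=1}^Be^{y_b}\Big)^{-p}\Big]\le1 .
\tag{5}
$$

Define

$$
X:=\log\frac{e^{y_1}+e^{y_2}}2=\frac{y_1+y_2}2+\log\cosh\frac{y_1-y_2}2 .
$$

For $x\ge0$, the inequality $e^{2x}\ge1+2x$ gives $\tanh x\ge x/(1+x)$. Integrating gives $\log\cosh x\ge x^2/(2+2x)$. For $0\le x\le h/2$, this is at least $x^2/(2h)$. Hence

$$
EX\ge\frac1{2h}\,E\Big(\frac{y_1-y_2}2\Big)^2=\frac{\sigma^2}{4h}.
$$

Since $X$ lies between $y_1$ and $y_2$, we also have $|X|\le h$ and $EX^2\le2\sigma^2$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$
Ee^{-X/(8h)}\le1-\frac{\sigma^2}{32h^2}+\frac{2\sigma^2}{64h^2}=1 .
$$

Divide the $B$ variables into $B/2$ pairs, which give independent copies $X_1,\dots,X_{B/2}$ of $X$. By concavity of the logarithm,

$$
\log\Big(\frac1B\sum_be^{y_b}\Big)\ge\frac2B\sum_iX_i .
$$

As $2p/B=1/(8h)$, the left side of (5) is at most $\big(Ee^{-X/(8h)}\big)^{B/2}\le1$.

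*Step 2: one row.* Let $s=1$, and write $\hat P$ for the empirical distribution of the row. By homogeneity, assume that $P\log f=0$. Then $a:=Pf\ge1$ by Jensen's inequality, and $\lambda Qf\ge\mu a$ by Assumption 1.

If $\mu a\ge1$, then $R_Sf\ge1/(1+\lambda)\ge e^{-\lambda}$, which proves (4). Otherwise, set

$$
w:=\min\{\max\{f,\mu\},\mu^{-2}\}.
$$

Since $w\le f+\mu$ and $\mu\le\lambda Qf$, we have $\hat Pw\le(1+\lambda)R_Sf$. Moreover,

$$
\log w\ge\log f-\big(\log(\mu^2f)\big)_+\ge\log f-\mu^2f,
$$

so $P\log w\ge-\mu^2a\ge-\mu\ge-\lambda$.

The function $\log w$ takes values in an interval of length $h$. Applying (5) to $\log w-P\log w$ gives $E[(\hat Pw)^{-p}]\le e^{p\lambda}$. Therefore

$$
E[(R_Sf)^{-p}]\le(1+\lambda)^pe^{p\lambda}\le e^{2p\lambda},
$$

which is (4) for $s=1$.

*Step 3: induction on $s$.* Let $S'$ consist of rows $2,\dots,s$, and let $R'$ be the corresponding product distribution on $\mathcal Z^{s-1}$. Conditionally on $S'$, apply Step 2 to the function $z\mapsto R'f(z,\cdot)$. This gives

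$$
E\big[(R_Sf)^{-p}\mid S'\big]\le e^{2p\lambda}\prod_{z\in\mathcal Z}\big(R'f(z,\cdot)\big)^{-pP(z)} .
$$

Hölder's inequality with weights $P(z)$, followed by the induction hypothesis, yields

$$
\begin{aligned}
E[(R_Sf)^{-p}]
&\le e^{2p\lambda}\prod_{z}\Big(E\big[(R'f(z,\cdot))^{-p}\big]\Big)^{P(z)}\\
&\le e^{2p\lambda}\exp\Big\{-p\sum_zP(z)\big(P^{s-1}\log f(z,\cdot)-2(s-1)\lambda\big)\Big\}.
\end{aligned}
$$

The last expression is the right side of (4). □

#### 6.1.2 Lemma 2

*Proof.* Write $g=G(\tau,\omega)$, and set $G(\tau',\omega)=0$ for sequences $\tau'$ that cannot occur with $\omega$. Let $\Lambda=\log(A/\lambda)$. Bounding one term by the sum over all finite sequences,

$$
e^{p(\Phi_S(g)-2s\lambda)-\Lambda N}
\le\sum_{\tau'}\Big(\frac\lambda A\Big)^{|\tau'|}e^{p(\Phi_S(G(\tau',\omega))-2s\lambda)} .
$$

For fixed $\tau'$, the function $G(\tau',\omega)$ is independent of $S$, so Lemma 1 applies conditionally on $\omega$. There are at most $A^n$ sequences of length $n$. The expectation of the right side is therefore at most

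$$
\sum_{n\ge0}\lambda^n=(1-\lambda)^{-1}\le e^{2\lambda}.
$$

Jensen's inequality gives $p\,(E\Phi_S(g)-2s\lambda)-\Lambda\,EN\le2\lambda$. □

#### 6.1.3 Theorem 1

*Proof.* Fix $P$ and the analyst. We study an idealized run that has access to $P$. We bound its corrections and then show that it agrees with the actual run with high probability.

*Step 1: the idealized run.* Put $H_{L+1}:=P^s$. The idealized run follows Section 3.5 with the levels in all three steps ranging up to $L$ instead of $L-1$. It thus also computes $d_L(\phi)=P^s\phi-H_L\phi$ and may update $g_L$. It ends after the $k$th publication or the $2^L$th correction, whichever comes first. It has at most $k+2^L$ passes, and every $g_j$ is bounded by $2^L$.

Both runs use the same folds, the same analyst randomness, and the same independent uniform variables $\xi_{u,j}$. In pass $u$ with trigger level $\ell$, level $j\ge\ell$ is selected when $\xi_{u,j}\le2^{\ell-j}$.

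In the idealized run, let $N_j$ count the passes in which level $j$ is selected, including those with $\delta_j=0$. Let $W$ be the sum of $2^\ell$ over all corrections, where $\ell$ is the trigger level. The selection probabilities give

$$
EN_j\le2^{-j}EW,\qquad 0\le j\le L .
\tag{6}
$$

*Step 2: each correction makes progress in expectation.* Define

$$
\Phi_j:=P^sg_j-\log R_je^{g_j},\qquad \Psi:=\sum_{j=0}^L2^j\Phi_j .
$$

Initially $\Psi=0$. Consider a correction with pair $(\ell,\phi)$. Condition on the folds, the analyst's randomness, and the uniform variables of earlier passes. These determine $\ell$, $\phi$, and the numbers

$$
d_j:=d_j(\phi),\qquad e_j:=P^s\phi-H_j\phi .
$$

We have $|e_j|\le1$, $e_{L+1}=0$, and $d_j=e_j-e_{j+1}$.

If level $j$ is selected, $\Phi_j$ changes by

$$
\delta_jP^s\phi-\log H_je^{\delta_j\phi}
\ \ge\ \delta_je_j-\frac{\delta_j^2}8
\ \ge\ d_je_j-\frac{d_j^2}8-\rho .
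$$

The first inequality is Hoeffding's lemma for $\phi\in[0,1]$. The second uses $|\delta_j|\le|d_j|$ and $|\delta_j-d_j|\le\rho$.

The identity $d_je_j=\tfrac12(e_j^2-e_{j+1}^2)+\tfrac12d_j^2$ telescopes to

$$
\sum_{j=\ell}^Ld_je_j=\frac12e_\ell^2+\frac12\sum_{j=\ell}^Ld_j^2 .
$$

Level $j\ge\ell$ has weight $2^j$ in $\Psi$ and is selected with probability $2^{\ell-j}$. Since $|d_\ell|>\gamma$, the conditional expected increase in $\Psi$ is at least

$$
2^\ell\Big(\frac38\sum_{j=\ell}^Ld_j^2-(L+1)\rho\Big)
\ \ge\ 2^\ell\Big(\frac{3\gamma^2}8-\frac{\gamma^2}8\Big)
=2^\ell\,\frac{\gamma^2}4 .
$$

Summing over the bounded number of passes, the final value of $\Psi$ satisfies

$$
E\Psi\ge\frac{\gamma^2}4\,EW .
\tag{7}
$$

*Step 3: each fold affects the run only through a short record.* Fix $j\in\{1,\dots,L\}$. Let $\omega$ collect all folds other than $S_j$, all the variables $\xi_{u,i}$, and the analyst's randomness. Then $\omega$ is independent of $S_j$.

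Form a record $\tau$ with one entry for each selection of level $j-1$ or level $j$. The entry states:

- the number of the pass;
- which of the two levels was selected;
- whether that level was the trigger level;
- the position of $\phi$ in the current family;
- the step $\delta$ applied at that level.

There are at most $(k+2^L)\cdot2\cdot2\cdot K\cdot(2/\rho+1)=A$ possible entries. The record has length $N_{j-1}+N_j$.

We claim that $(\tau,\omega)$ determines all submitted families and all the functions $g_i$ throughout the run. We argue by induction on passes. Suppose that the current family and the current functions are known. For $i\notin\{j-1,j\}$, the differences $d_i(\phi)$ do not involve $S_j$, so they can be computed. There are two cases.

- If the record marks a trigger in this pass, it gives the pair $(\ell,\phi)$.
- If it does not, the pass either publishes or has its trigger outside $\{j-1,j\}$. This is because a trigger level is always selected. The pass therefore publishes exactly when no pair at a level outside $\{j-1,j\}$ is violated. Otherwise, $(\ell,\phi)$ is the first such violated pair.

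In a correction, the updates at levels $j-1$ and $j$ are read from the record. The other updates follow from $\omega$ and the computed differences. In a publication, $H_0$ depends only on $Q$ and $g_0$, and the analyst's next family is then determined. This proves the claim.

Apply Lemma 2 to the final $g_j$. By (6), $2^jE(N_{j-1}+N_j)\le3EW$, so

$$
2^jE\Phi_j\le\frac{3\Lambda}p\,EW+2^j\Big(\frac{2\lambda}p+2s\lambda\Big),
\qquad1\le j\le L .
\tag{8}
$$

At level 0, Assumption 1 gives $P^s\le J^sQ^s$. Together with Jensen's inequality, this yields

$$
\Phi_0\le\log P^se^{g_0}-\log Q^se^{g_0}\le s\log J .
\tag{9}
$$

*Step 4: the total weight of corrections is small.* We have $\sum_{j=1}^L2^j\le2^{L+1}$, $2^{L+1}\cdot2\lambda=1$, and $p\ge1$. Combining (7), (8), and (9),

$$
\frac{\gamma^2}4\,EW\le s\log J+\frac{3L\Lambda}p\,EW+2s .
$$

By (3), $3L\Lambda/p\le\gamma^2/8$. Since $W$ is bounded, we may rearrange to obtain

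$$
EW\le\frac{8s(\log J+2)}{\gamma^2}\le\frac\beta2\,2^L ,
\tag{10}
$$

where the last inequality is (2).

*Step 5: the actual run agrees with the idealized run.* Let $\mathcal E$ be the event that $N_L=0$ and that the idealized run makes fewer than $2^L$ corrections. The number of corrections is at most $W$. By Markov's inequality, (6), and (10),

$$
\Pr(\mathcal E^c)\le EN_L+2^{-L}EW\le2\cdot2^{-L}EW\le\beta .
$$

On $\mathcal E$, level $L$ is never selected, so it is never the trigger level. Each pass of the idealized run therefore either finds no violated pair, or finds its first violated pair at a level below $L$. By induction on passes, the actual run makes the same decisions and the same updates.

Both runs thus make all $k$ publications, and these coincide. At each publication, no pair is violated at any level $0,\dots,L$. Hence, for every $\phi\in\mathcal F_t$,

$$
|H^{(t)}\phi-P^s\phi|\le\sum_{j=0}^L|d_j(\phi)|\le(L+1)\gamma=\alpha .
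$$

*Step 6: the number of labels.* Condition (2) gives $L=O(\Gamma)$. It follows that $\Lambda=O(\Gamma+\log(kK))$ and $\log(J/\lambda)=O(\Gamma+\log J)$. By (1) and (3),

$$
B=O\big(L^3\Lambda\log(J/\lambda)/\alpha^2\big).
$$

The curator uses $LBs$ labels, which is within the stated bound. □

#### 6.1.4 Theorem 2

*Proof.* Let $d=\lfloor\log_2(kK)\rfloor$ if $kK\ge2^{32}$, and let $d=1$ otherwise. Take documents $\{1,\dots,d\}$ and labels $\{-1,1\}$. Put $a:=s^{-1/2}$ and $\varepsilon:=65\alpha a$, so that $\varepsilon\le a/2$. For $u,v\in\{-1,1\}^d$, define

$$
P_u(w,y):=\frac{1+\varepsilon u_wy}{2d},
\qquad
\phi_v\big((w_i,y_i)_{i\le s}\big):=\frac12+\frac12\sin\Big(a\sum_{i=1}^sv_{w_i}y_i\Big).
$$

Every $P_u$ has the uniform document distribution. If $d\ge32$, the analyst submits all $2^d\le kK$ functions $\phi_v$ over the $k$ rounds. If $d=1$, the analyst submits $\phi_1$.

Under $P_u$, the variables $v_{w_i}y_i$ are independent signs with mean $\varepsilon\langle u,v\rangle/d$. Thus $P_u^s\phi_v=F(\varepsilon\langle u,v\rangle/d)$, where

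$$
F(x):=\frac12+\frac12\operatorname{Im}\,(\cos a+\mathrm ix\sin a)^s,
\qquad
F'(x)=\frac{s\sin a}2\operatorname{Re}\,(\cos a+\mathrm ix\sin a)^{s-1}.
$$

Suppose that $|x|\le a/2$. The power in $F'$ has modulus at least $(1-a^2/2)^s\ge1/2$. Its argument has absolute value at most $s|x|\tan a\le1$. As $\cos1>1/2$ and $\sin a\ge a/2$, we obtain $F'(x)\ge\sqrt s/16$.

If $u$ and $u'$ differ in at least $d/4$ coordinates, then $\langle u,u'\rangle\le d/2$, and so

$$
P_u^s\phi_u-P_{u'}^s\phi_u\ge\frac\varepsilon2\cdot\frac{\sqrt s}{16}>2\alpha .
$$

An accurate curator therefore identifies $u$, with probability at least $3/4$, within any set of vectors that are pairwise this far apart.

Let $P_0$ be the uniform distribution on document–label pairs. Then $\mathrm{KL}(P_u\|P_0)\le\chi^2(P_u\|P_0)=\varepsilon^2$.

If $d\ge32$, Hoeffding's inequality shows that a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of all sign vectors. A maximal separated set therefore has at least $e^{d/8}$ elements. Fano's inequality gives

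$$
m\varepsilon^2\ge\frac34\cdot\frac d8-\log2\ge\frac d{16}.
$$

If $d=1$, identification requires total variation distance at least $1/2$ between $P_1^m$ and $P_{-1}^m$. The triangle inequality through $P_0^m$ and Pinsker's inequality bound this distance by $\sqrt{2m\varepsilon^2}$. Hence $m\varepsilon^2\ge1/8$.

In both cases, $m\varepsilon^2$ is at least an absolute constant times $\log(2kK)$. Substituting $\varepsilon^2=65^2\alpha^2/s$ completes the proof. □

#### 6.1.5 Corollaries 1 and 2

*Proof.* Work on the event in Definition 1, which has probability at least $1-\beta$ by Theorem 1. Every nonempty event of the form $\{T_t\le x\}$ or $\{T_t<x\}$ equals $\{T_t\le x'\}$ for some $x'\in\mathcal G_t$. The probabilities of all such events under $H^{(t)}$ and $P^s$ therefore differ by at most $\alpha$. This proves Corollary 1.

For Corollary 2(a), suppose that an interval contains $T_t$ with probability at least $2/3$ under $P^s$. Let $x_-$ and $x_+$ be the smallest and largest grid points in that interval. Under $H^{(t)}$,

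$$
\Pr(T_t\le x_+)\ge\tfrac23-\alpha>\tfrac12,
\qquad
\Pr(T_t<x_-)\le\tfrac13+\alpha<\tfrac12 .
$$

Hence $x_-\le\operatorname{med}_t(T_t)\le x_+$.

For (b), apply the same argument to $T_t^-$ with the interval $(-\infty,\theta_t(P)]$, and to $T_t^+$ with the interval $[\theta_t(P),\infty)$. This gives coverage. Applying it to each endpoint with the interval $[\theta_t(P)-r_t,\theta_t(P)+r_t]$ gives the final statement. □
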